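# Geometrizing Rates of Convergence: The Best Constants

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $T$ be a linear functional on a convex class $\mathbf F$ of densities, to be estimated from $n$ independent observations. Donoho and Liu showed that the minimax mean squared error $R(n)$ is of order $b(n^{-1/2})^2$ when the Hellinger modulus of continuity $b$ is Hölderian. Polyanskiy and Wu removed that hypothesis and located $R(n)$ within a factor $7.02$, using a $\chi^2$ modulus.

We find the best constants in this theorem. For every $n$, the ratio $R(n)/b(n^{-1/2})^2$ lies between $1/12$ and $1/4$, and neither number can be improved. A modulus which constrains the $\chi^2$ divergence in *both* directions locates $R(n)$ within the factor $1/\kappa=2.22\ldots$, where $\kappa$ is the minimax risk for a normal mean in $[-1,1]$. No modulus of continuity, based on any notion of closeness, achieves a smaller factor.

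The upper bounds are achieved by affine estimators. The lower bound rests on a finite-sample comparison with a Gaussian experiment.

**Key words and phrases:** Modulus of continuity, linear functionals, affine estimators, two-point bounds, bounded normal mean, minimax theorem.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are i.i.d. $F$, where $F$ belongs to a known class $\mathbf F$, and that we wish to estimate a real number $T(F)$. Write $H^2(F,G)=\int(\sqrt f-\sqrt g)^2$ and
$$b(\epsilon)=\sup\{|T(F)-T(G)|:\ H(F,G)\le\epsilon,\ F,G\in\mathbf F\}.$$
The main theorem of Donoho and Liu (1991a), hereafter [GR II], concerns a bounded linear $T$ on a convex $\mathbf F$ with $b(\epsilon)\sim C\epsilon^q$. It says that $b(n^{-1/2})$ is the optimal rate of convergence, with constants that depend on the problem. Here we ask exactly how much a modulus of continuity can tell us about the minimax risk.

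We first fix some terms. $T$ is *linear* if it respects mixtures. $\mathbf F$ is *dominated* if its members have densities with respect to one $\sigma$-finite measure. An estimator is *affine* if it has the form $n^{-1}\sum g(X_i)$. Put
$$R(n)=\inf_{T_n}\sup_{\mathbf F}E_F(T_n-T(F))^2,$$
and let $R_A(n)$ be the same infimum over affine estimators.

The best general answer we know of is due to Polyanskiy and Wu (2021, Theorem 1). Let $\chi^2(G\|F)=\int(g-f)^2/f$, and let $\delta(\epsilon)$ be the modulus of $T$ over pairs with $\chi^2(G\|F)\le\epsilon^2$. Under a compactness assumption, and with no Hölder condition, they prove
$$(1+\sqrt e)^{-2}\,\delta(n^{-1/2})^2\le R(n)\le R_A(n)\le\delta(n^{-1/2})^2. \tag{1.1}$$
The two ends differ by a factor $7.02$. Their comparison $b/2\le\delta\le b$ then places $R(n)/b(n^{-1/2})^2$ between $1/28.1$ and $1$.

We use a different modulus. Define
$$d(F,G)=\tfrac12\max\{\chi^2(F\|G),\chi^2(G\|F)\}^{1/2},$$
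$$\beta(\epsilon)=\sup\{|T(F)-T(G)|:\ d(F,G)\le\epsilon,\ F,G\in\mathbf F\}.$$
With $Z$ standard normal, let
$$\kappa=E\,(1-\tanh(1+Z))^2\approx0.4496.$$
Theorems 3.1, 4.1 and 5.1 together give the following.

**Corollary.** *Let $T$ be linear and let $\mathbf F$ be convex and dominated. For every $n\ge1$,*
$$\tfrac\kappa4\,\beta(n^{-1/2})^2\le R(n)\le R_A(n)\le\tfrac14\,\beta(n^{-1/2})^2, \tag{1.2}$$
$$\tfrac1{12}\,b(n^{-1/2})^2\le R(n)\le R_A(n)\le\tfrac14\,b(n^{-1/2})^2. \tag{1.3}$$
*None of the four constants can be improved. Moreover, in any inequality of this form valid for all such $T$, $\mathbf F$ and $n$, whatever distance and radius define the modulus, the ratio of the two constants is at least $1/\kappa$.*

Thus the factor $7.02$ becomes $2.22\ldots$, and no further change of modulus can reduce it. For the Hellinger modulus the factor $28$ becomes $3$. The results also hold under the assumptions of Polyanskiy and Wu.

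In section 2 we show that $n$ observations from a short segment of distributions are no better, for squared error, than one Gaussian observation. This gives the lower bound in (1.2), for arbitrary $T$ and $\mathbf F$. In section 3 we construct affine estimators achieving the upper bound. In section 4 we show that no other modulus does better.

Section 5 returns to the Hellinger modulus. Besides (1.3), we obtain the exact asymptotics $R(n)\sim b(n^{-1/2})^2/4$ whenever $b$ is regularly varying with exponent $0$ or $1$. We also recover the conclusion of [GR II] for all its loss functions, without the Hölder condition. Section 6 gives two examples, and section 7 contains the deferred proofs.

Several of our tools come from earlier work. Obtaining affine estimators from a minimax theorem is the method of Juditsky and Nemirovski (2009), who treated confidence statements. Polyanskiy and Wu combined it with the variational formula for $\chi^2$. What we add is the use of two constraints at once, and Lemma 3.4, which turns the two resulting inequalities into one bound on squared bias plus variance. The lower bound replaces observations one at a time, in the manner of Lindeberg. The same device underlies the tensorization of the "less noisy" order of information theory (Polyanskiy and Wu (2017)), an order which Makur and Polyanskiy (2018) characterized by $\chi^2$ divergences.

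Our results should be set beside those for Gaussian white noise. There the whole modulus function determines the affine minimax risk, which is within a factor $1.25$ of the minimax risk (Donoho and Liu (1991b), Donoho (1994)). Donoho and Liu (1991b) carry this over asymptotically to certain density problems. For sampling in general, (1.2) gives $R_A(n)\le2.23\,R(n)$, and section 6 shows that $1.25$ is false. The number $1/\kappa$ already occurs in Donoho, Liu and MacGibbon (1990), as an upper bound on the inefficiency of linear estimates of a bounded normal mean. For a different criterion, van Parys and Zwart (2026) obtain exact large-deviation exponents for a mean under moment constraints.

## 2. A Gaussian Lower Bound

Let $\rho_N(\tau)$ be the minimax squared-error risk for estimating $x\in[-\tau,\tau]$ from $x+Z$. We use the following standard facts; see Donoho, Liu and MacGibbon (1990).

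- $\rho_N(\tau)$ is the supremum of the Bayes risks of priors on $[-\tau,\tau]$.
- $\rho_N(\tau)$ increases to $1$ as $\tau\to\infty$.
- $\rho_N(\tau)/\tau^2\to1$ as $\tau\to0$.

Casella and Strawderman (1981) proved that for $\tau\le1.05$ the uniform prior on $\{-\tau,\tau\}$ is least favorable and its Bayes rule is minimax. At $\tau=1$ that rule is $\tanh$ and its Bayes risk is $\kappa$, so
$$\sup_{|x|\le1}E(\tanh(x+Z)-x)^2=\rho_N(1)=\kappa. \tag{2.1}$$

### 2.1. Information along a Segment

Let $(F_-,F_+)$ be a pair of distributions with densities $f_-,f_+$. For $|t|\le1$ put
$$F_t=\frac{1-t}2F_-+\frac{1+t}2F_+,\qquad u=\frac{f_+-f_-}2,\qquad I(t)=\int\frac{u^2}{f_t},$$
with $0/0=0$. Thus $F_0$ is the midpoint of the segment and $I$ is its Fisher information. We have $|u|\le f_0$ and $f_t\ge(1-|t|)f_0$. Since $\chi^2(F_{t'}\|F_t)=(t'-t)^2I(t)$ for $t'\ne t$,
$$d(F_-,F_+)^2=\max\{I(-1),I(1)\}. \tag{2.2}$$
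We write $Fh=\int h\,dF$, and $\operatorname{Var}_\pm$ for variance under $F_\pm$. For a pair in $\mathbf F$ we write
$$\Delta=\tfrac12\,(T(F_+)-T(F_-)).$$

**Lemma 2.1.** *If $d(F_-,F_+)\le1/\sigma$, then $I(t)\le1/(\sigma^2+1-t^2)$ for $|t|\le1$.*

**Proof.** At the endpoints this is (2.2). Let $|t|<1$, and put $I=I(t)$ and $h=u/f_t$. The function $h$ is bounded, $\int hu=I$, and $\operatorname{Var}_{F_t}h=I$. As $\int u=0$, Cauchy–Schwarz gives
$$I^2=\Big(\int(h-F_\pm h)\,u\Big)^2\le I(\pm1)\operatorname{Var}_\pm h\le\sigma^{-2}\operatorname{Var}_\pm h.$$
Also $F_+h-F_-h=2I$. Decomposing the variance under the mixture $F_t$,
$$I=\frac{1-t}2\operatorname{Var}_-h+\frac{1+t}2\operatorname{Var}_+h+(1-t^2)I^2\ \ge\ (\sigma^2+1-t^2)I^2.\qquad\square$$

The term $1-t^2$ allows a comparison with Gaussian noise that has no error term. Write $\operatorname{mmse}(\vartheta\mid W)=E\operatorname{Var}(\vartheta\mid W)$.

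**Lemma 2.2.** *Suppose $d(F_-,F_+)\le1/\sigma$. Let $\vartheta$ have any distribution on $[-1,1]$, let $X_1,\dots,X_n$ be i.i.d. $F_\vartheta$ given $\vartheta$, and let $Z$ be independent of $\vartheta$. Then*
$$\operatorname{mmse}(\vartheta\mid X_1,\dots,X_n)\ \ge\ \operatorname{mmse}(\vartheta\mid\vartheta+\sigma Z/\sqrt n).$$

**Proof.** Take first $n=1$. Let $\vartheta$ have mean $m$ and variance $v$. We may assume $v>0$, and we have $v\le1-m^2$. The marginal density of $X_1$ is $f_m$, and
$$E(\vartheta-m\mid X_1=x)=v\,u(x)/f_m(x).$$
By Lemma 2.1,
$$\operatorname{mmse}(\vartheta\mid X_1)=v-v^2I(m)\ \ge\ v-\frac{v^2}{\sigma^2+1-m^2}\ \ge\ v-\frac{v^2}{\sigma^2+v}.$$
The last expression is the risk of the best affine function of $\vartheta+\sigma Z$. It is therefore at least $\operatorname{mmse}(\vartheta\mid\vartheta+\sigma Z)$.

For general $n$, let $Y_i=\vartheta+\sigma Z_i$, with all the $X_i$ and $Y_i$ conditionally independent given $\vartheta$. Put $W_k=(X_1,\dots,X_{k-1},Y_{k+1},\dots,Y_n)$. Apply the case $n=1$ to the conditional law of $\vartheta$ given $W_k$, and average. This yields
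$$\operatorname{mmse}(\vartheta\mid W_k,X_k)\ge\operatorname{mmse}(\vartheta\mid W_k,Y_k).$$
Using these inequalities for $k=n,\dots,1$ replaces every $X_i$ by $Y_i$. Finally, the average of the $Y_i$ is sufficient. $\square$

### 2.2. The Lower Bound

**Theorem 2.3 (Lower Bound).** *For every functional $T$, every class $\mathbf F$ and every $n$,*
$$R(n)\ge\tfrac\kappa4\,\beta(n^{-1/2})^2. \tag{2.3}$$
*If $T$ is linear and $\mathbf F$ is convex, then also, for every $\tau>0$,*
$$R(n)\ge\frac{\rho_N(\tau)}{4\tau^2}\,\beta(\tau n^{-1/2})^2. \tag{2.4}$$

**Proof.** Take a pair in $\mathbf F$ with $d\le n^{-1/2}$, and let $\vartheta$ be uniform on $\{-1,1\}$. Then $T(F_\vartheta)$ is a constant plus $\vartheta\Delta$. By Lemma 2.2 with $\sigma=\sqrt n$, the Bayes risk is at least
$$\Delta^2\operatorname{mmse}(\vartheta\mid\vartheta+Z)=\kappa\Delta^2.$$
The supremum over pairs gives (2.3).

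In the linear, convex case the whole segment lies in $\mathbf F$, and $T(F_t)=T(F_0)+t\Delta$. For a pair with $d\le\tau n^{-1/2}$, apply Lemma 2.2 with $\sigma=\sqrt n/\tau$ and take the supremum over priors on $[-1,1]$. This gives $R(n)\ge\Delta^2\rho_N(\tau)/\tau^2$, and hence (2.4). $\square$

## 3. Attainability by Affine Estimators

### 3.1. The Main Result

**Theorem 3.1.** *Let $T$ be linear and let $\mathbf F$ be convex and dominated. Fix $n$ and write $\beta=\beta(n^{-1/2})$. Then*
$$\tfrac\kappa4\,\beta^2\le R(n)\le R_A(n)\le\tfrac14\,\beta^2. \tag{3.1}$$
*More precisely, if $\beta<\infty$ and $0<\gamma<1$, there is an affine estimator $T_n=n^{-1}\sum g(X_i)$ with*
$$\sup_{\mathbf F}E_F(T_n-T(F))^2\le\frac{\beta^2}{4\gamma^2},\qquad \sup g-\inf g\le\frac{2n\beta}{1-\gamma}. \tag{3.2}$$

Since $\chi^2(F_0\|F_+)=I(1)$, we always have $\beta(\epsilon)/2\le\delta(\epsilon)$. So the upper bound in (3.1) implies the one in (1.1).

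By Theorem 2.3, only (3.2) needs proof. For the rest of this section assume $\beta<\infty$ and put $r=\beta/2$. By (2.2),
$$r=\sup\{\Delta:\ nI(-1)\le1,\ nI(1)\le1\},$$
the supremum being over pairs in $\mathbf F$.

### 3.2. The Dual Problem

This is a concave program with two constraints, and each constraint has a multiplier.

**Lemma 3.2.** *There are $s,\lambda_-,\lambda_+\ge0$ with $s+\lambda_-+\lambda_+=r$ such that*
$$\Delta\le s+n\lambda_-I(-1)+n\lambda_+I(1)$$
*for every pair in $\mathbf F$ with $I(\pm1)<\infty$.*

The proof is in section 7. We next replace the two informations by expressions involving two fixed functions. For a pair $\mathbf p=(F_-,F_+)$ and bounded functions $\mathbf h=(h_-,h_+)$, define
$$\Psi(\mathbf h,\mathbf p)=\Delta-n\sum_{j\in\{-,+\}}\lambda_j\big[(F_+-F_-)h_j-\operatorname{Var}_jh_j\big].$$

We use the minimax theorem of Fan (1953, Theorem 2) in the following form. Let $A$ be a compact convex subset of a Hausdorff topological vector space, and let $B$ be any convex set. If $\Psi:A\times B\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_A\sup_B\Psi=\sup_B\min_A\Psi$.

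**Lemma 3.3.** *For $0<\gamma<1$ there is an $\mathbf h$ with $|h_\pm|\le1/(1-\gamma)$ such that $\Psi(\mathbf h,\mathbf p)\le s/\gamma$ for all $\mathbf p\in\mathbf F\times\mathbf F$.*

**Proof.** Let $\nu$ dominate $\mathbf F$. Let $A$ be the set of $\mathbf h\in L^\infty(\nu)^2$ obeying the stated bound. It is convex and weak\* compact.

The variance $\operatorname{Var}_Fh$ is concave in $F$. As a function of $h$ it is the supremum of $(\int h\phi\,dF)^2$ over $\phi$ with $F\phi=0$ and $F\phi^2\le1$, so it is convex and weak\* lower semicontinuous. Hence Fan's theorem applies, and it suffices to find a suitable $\mathbf h\in A$ for each pair separately.

Fix a pair. Put $w=(1+\gamma)/2$ and $h_\pm=w\,u/f_{\pm\gamma}$. Then $\mathbf h\in A$, and
$$(F_+-F_-)h_\pm=2wI(\pm\gamma).$$
As $f_{\pm\gamma}\ge wf_\pm$,
$$\operatorname{Var}_\pm h_\pm\le w^{-1}F_{\pm\gamma}h_\pm^2=wI(\pm\gamma).$$
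Since $w\ge\gamma$, it follows that
$$\Psi(\mathbf h,\mathbf p)\le\Delta-n\gamma\,[\lambda_-I(-\gamma)+\lambda_+I(\gamma)]. \tag{3.3}$$
The shorter pair $(F_{-\gamma},F_\gamma)$ lies in $\mathbf F$. Its half-difference is $\gamma\Delta$, and its endpoint informations are the finite numbers $\gamma^2I(\pm\gamma)$. Lemma 3.2, applied to this pair and divided by $\gamma$, shows that the right side of (3.3) is at most $s/\gamma$. $\square$

### 3.3. Constructing the Estimator

**Lemma 3.4.** *Suppose $\Psi(\mathbf h,\mathbf p)\le s'$ for all pairs in $\mathbf F$. Put $g_0=2n(\lambda_-h_-+\lambda_+h_+)$. For a suitable constant $c$, the estimator $T_n=c+n^{-1}\sum g_0(X_i)$ satisfies*
$$E_F(T_n-T(F))^2\le(s'+\lambda_-+\lambda_+)^2\qquad\text{for all }F\in\mathbf F.$$

**Proof.** The function $2\Psi$ is the sum of a term depending only on $F_+$ and a term depending only on $F_-$. The hypothesis therefore reads
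$$\sup_{\mathbf F}\big[T(F)-Fg_0+2n\lambda_+\operatorname{Var}_Fh_+\big]+\sup_{\mathbf F}\big[Fg_0-T(F)+2n\lambda_-\operatorname{Var}_Fh_-\big]\le2s'.$$
Both suprema are finite. Adding a constant $c_0$ to $g_0$ lowers one and raises the other by the same amount. Choose $c_0$ so that both are at most $s'$, and put $B=B(F)=c_0+Fg_0-T(F)$. Then for every $F\in\mathbf F$,
$$2n\lambda_+\operatorname{Var}_Fh_+\le s'+B,\qquad 2n\lambda_-\operatorname{Var}_Fh_-\le s'-B.$$
In particular $|B|\le s'$. The triangle inequality for standard deviations, followed by Cauchy–Schwarz, gives
$$\operatorname{Var}_FT_n\le\Big(\sqrt{2\lambda_-}\sqrt{s'-B}+\sqrt{s'+B}\sqrt{2\lambda_+}\Big)^2\le(2\lambda_-+s'+B)(s'-B+2\lambda_+).$$
The last product equals
$$(s'+\lambda_-+\lambda_+)^2-(B+\lambda_--\lambda_+)^2.$$
Take $c=c_0+\lambda_--\lambda_+$. The bias of $T_n$ at $F$ is then $B+\lambda_--\lambda_+$, and adding its square to the variance proves the lemma. $\square$

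**Proof of Theorem 3.1.** Combine Lemmas 3.3 and 3.4, with $s'=s/\gamma$. We have $s'+\lambda_-+\lambda_+\le r/\gamma$ and $|g_0|\le2nr/(1-\gamma)$. This is (3.2). Letting $\gamma\to1$ gives $R_A(n)\le\beta^2/4$. $\square$

**Remark 1.** Polyanskiy and Wu assume compactness instead of domination. In their setting $F$ and $T$ are affine functions of an index ranging over a compact convex set. The quantities $T$, $Fh$ and $Fh^2$ are continuous in the index for all $h$ in a vector space $\mathcal H$, which contains the constants and is dense in every $L^2(F)$.

Inequality (3.1) holds there too, with "pair" read as "pair of indices"; we never used that $F$ determines $T$. Indeed, approximating the functions $h_\pm$ of (3.3) in $L^2(F_0)$, and letting $\gamma\to1$, shows that $\inf_{\mathcal H^2}\Psi\le s$ for each pair. Fan's theorem, applied to $-\Psi$ with the pairs as the compact variable, then supplies the hypothesis of Lemma 3.4 for every $s'>s$.

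**Remark 2.** Some such assumption is needed. Let $\mathbf F$ consist of all distributions on $[0,1]$, and let $T(F)$ be the total mass of the atoms of $F$. Then $\beta(\epsilon)\le b(\epsilon)\le\epsilon$, using (5.1) below. But as $N\to\infty$, a sample from the empirical distribution of $N$ random uniform points becomes indistinguishable from a uniform sample. So $R(n)\ge1/4$ for all $n$.

## 4. Optimality among All Moduli

The $\chi^2$ modulus of (1.1) has been improved by a change of distance, and one might hope to improve again by another. We show that this is impossible.

Let $\mathcal C_n$ be *any* set of pairs of distributions, regarded as the pairs which are close at sample size $n$. Define
$$\Omega_n(T,\mathbf F)=\sup\{|T(F)-T(G)|:\ (F,G)\in\mathcal C_n,\ F,G\in\mathbf F\},$$
with $\sup\emptyset=0$. Every distance or divergence, with any choice of radius, gives a modulus of this form. So does the two-point testing bound $\Delta_2(n,\alpha)$ of [GR II].

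**Theorem 4.1.** *Suppose the positive numbers $c_n,C_n$ satisfy*
$$c_n\,\Omega_n(T,\mathbf F)^2\le R(n)\le C_n\,\Omega_n(T,\mathbf F)^2$$
*for every linear $T$ on every convex class $\mathbf F$ of distributions on $\{0,1\}$. Then $C_n\ge1/4$ for all $n$, and*
$$\liminf_{n\to\infty}C_n/c_n\ge1/\kappa.$$

Let $P_t$ be the Bernoulli distribution with success probability $(1+t/\sqrt n)/2$, and let $T(P_t)=t$. For an interval $J$, write $R_J$ and $\Omega_J$ for the minimax risk and the modulus over $\{P_t:t\in J\}$. The following lemma is proved in section 7.

**Lemma 4.2.** *Fix $K\ge1$. As $n\to\infty$, uniformly over intervals $J\subset[-K,K]$,*
$$R_J\le(\kappa+o(1))\max(1,\tau^2),$$
*where $2\tau$ is the length of $J$.*

**Proof of Theorem 4.1.** For $0<K<\sqrt n$, direct calculation gives $d(P_{-K},P_K)^2=K^2/(n-K^2)$. Apply (2.4) with $\tau^2=nK^2/(n-K^2)$. As $\rho_N$ is increasing,
$$R_{[-K,K]}\ge\rho_N(K)\,(1-K^2/n). \tag{4.1}$$
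Since $\Omega_{[-K,K]}\le2K$, letting $K\to0$ shows that $C_n\ge1/4$.

Now fix $K\ge1$ and $\eta\in(0,1)$, and let $n>K^2$. By (4.1), $\Omega_{[-K,K]}>0$. Choose a pair in $\mathcal C_n$ whose parameters lie in $[-K,K]$ and differ by $2\tau\ge\eta\,\Omega_{[-K,K]}$. The closed interval $J$ between them has $\Omega_J=2\tau$, so Lemma 4.2 gives
$$4\tau^2c_n\le(\kappa+o(1))\max(1,\tau^2).$$
On the other hand, $C_n\ge1/4$ and the assumed upper bound on $[-K,K]$ give
$$4\tau^2C_n\ge\max\{\tau^2,\ \eta^2R_{[-K,K]}\}\ge\eta^2\rho_N(K)(1-K^2/n)\max(1,\tau^2).$$
Dividing, $\liminf C_n/c_n\ge\eta^2\rho_N(K)/\kappa$. Let $\eta\to1$ and $K\to\infty$. $\square$

In particular, the constant $1/4$ in (3.1) cannot be lowered at any sample size, and $\kappa/4$ cannot be raised even if we consider only large $n$. The theorem concerns a modulus evaluated at one radius, as in [GR II] and (1.1). It does not restrict bounds which use a whole modulus function.

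## 5. Consequences for the Hellinger Modulus

Throughout this section $T$ is linear and $\mathbf F$ is convex and dominated. We write $b_n=b(n^{-1/2})$. The two moduli are related by
$$\frac{b(k\epsilon)}{k+1}\le\beta(\epsilon)\le b(\epsilon)\qquad\text{for all }k,\epsilon>0. \tag{5.1}$$

For the right inequality, integrate $(\sqrt x-\sqrt y)^2\le(x-y)^2(x^{-1}+y^{-1})/8$ to get $H\le d$.

For the left inequality, take a pair with $H\le k\epsilon$ and put $\gamma=1/(k+1)$. Since $(\sqrt x+\sqrt y)^2\le2(x+y)$, we have $I(0)\le H^2$. Hence
$$d(F_{-\gamma},F_\gamma)^2\le\frac{\gamma^2I(0)}{1-\gamma}\le\frac k{k+1}\,\epsilon^2,$$
while the difference in $T$ has been multiplied by $\gamma$.

### 5.1. The Best Constants

**Theorem 5.1.** *For every $n$,*
$$\frac1{12}\,b_n^2\ \le\ \frac n{4n-1}\Big(\frac n{n+1}\Big)^{n+1}b_n^2\ \le\ R(n)\ \le\ R_A(n)\ \le\ \frac14\,b_n^2.$$
*The constants $1/12$ and $1/4$ are best possible.*

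**Proof.** The upper bound follows from Theorem 3.1 and (5.1).

For the lower bound, take a pair with $H^2\le1/n$. Its Hellinger affinity $\rho=1-H^2/2$ satisfies $1-\rho^2\le D$, where $D=(4n-1)/(4n^2)$. By Minkowski's inequality, the affinity of $(F_{-\gamma},F_\gamma)$ is
$$\int\sqrt{(1-\gamma^2)f_0^2+\gamma^2f_-f_+}\ \ge\ \sqrt{1-\gamma^2+\gamma^2\rho^2}\ \ge\ \sqrt{1-\gamma^2D}.$$
Let $p$ and $q$ be the densities of the sample under $F_{-\gamma}$ and $F_\gamma$. The Bayes risk for equal prior weights is
$$\gamma^2\Delta^2\int\frac{2pq}{p+q}\ \ge\ \gamma^2\Delta^2\Big(\int\sqrt{pq}\Big)^2\ \ge\ \gamma^2\Delta^2(1-\gamma^2D)^n,$$
the first step being Cauchy–Schwarz. Choose $\gamma^2=1/((n+1)D)$, which is at most $1$, and let $|\Delta|$ approach $b_n/2$. This gives the second inequality of the theorem.

For $n=1,2,3,4$ its coefficient is $1/12$, $16/189$, $243/2816$ and $4096/46875$, each at least $1/12$. For $n\ge5$ the coefficient exceeds $\frac14(5/6)^6>1/12$.

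For sharpness, let $T$ be the success probability on the class of all Bernoulli distributions. Here $R(n)=1/(4(1+\sqrt n)^2)$ (Hodges and Lehmann (1950)). Success probabilities $\sin^2\phi$ and $\sin^2\psi$ have affinity $\cos(\phi-\psi)$ and differ by $\sin(\phi-\psi)\sin(\phi+\psi)$. So $b_n^2=D$, and
$$\frac{R(n)}{b_n^2}=\frac{n^2}{(4n-1)(1+\sqrt n)^2}.$$
This equals $1/12$ at $n=1$ and tends to $1/4$. $\square$

If only large $n$ is considered, Theorems 5.1 and 4.1 place the best lower constant for $b$ between $1/(4e)\approx0.092$ and $\kappa/4\approx0.112$. We have not determined it.

### 5.2. Two Cases of Exact Asymptotics

**Theorem 5.2.** *Suppose $0<b(\epsilon)<\infty$ for $\epsilon>0$, and $b(x\epsilon)/b(\epsilon)\to x^q$ as $\epsilon\to0$ for each $x>0$. If $q=0$ or $q=1$, then*
$$R(n)\sim R_A(n)\sim\tfrac14\,b_n^2.$$

**Proof.** By (2.4) and (5.1), for all $k,\tau>0$,
$$\liminf_{n\to\infty}\frac{4R(n)}{b_n^2}\ge\frac{\rho_N(\tau)}{\tau^2}\cdot\frac{(k\tau)^{2q}}{(k+1)^2}.$$
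Let $k,\tau\to\infty$ if $q=1$, and let $k,\tau\to0$ if $q=0$. In both cases the right side tends to $1$. Theorem 5.1 gives the matching upper bound. $\square$

The case $q=1$ includes root-$n$ rates, with or without logarithmic factors. The case $q=0$ includes logarithmic rates. In both, affine estimators are asymptotically minimax, with no assumption of local asymptotic normality.

### 5.3. Other Loss Functions

Following [GR II], call a loss $l\ge0$ *well behaved* if it is an increasing function of $|t|$ and $l(3t/2)\le a\,l(t)$ for some $a\ge1$ and all $t$. The bound on $g$ in (3.2) lets one estimator serve for all such losses.

**Theorem 5.3.** *Let $T$ be bounded and not constant. For each $n$ there is an affine estimator $T_n^*$ such that, for every well-behaved $l$,*
$$\frac{l(b_n)}{16a^2}\le\inf_{T_n}\sup_{\mathbf F}E_F\,l(T_n-T)\le\sup_{\mathbf F}E_F\,l(T_n^*-T)\le C(a)\,l(b_n).$$
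*The constant $C(a)$ depends only on $a$.*

The proof is in section 7, and we do not claim that these constants are sharp. It uses exponential moments of affine estimators, as Juditsky and Nemirovski (2009) did for finite-dimensional models. The theorem contains the Corollary in the introduction of [GR II].

## 6. Two Examples

### 6.1. A Fixed Problem Attaining the Lower Constant

The problems used in section 4 change with $n$. The constant $\kappa/4$ is also best possible when, as in [GR II], the problem is held fixed.

For $k\ge1$ put
$$n_k=16^{k^2},\qquad w_k=n_k^{-1/4},\qquad p_k=2^{-k},\qquad e_k=(1+p_kn_k)^{-1/2}.$$
For $\vartheta\in[-1,1]^{\mathbb N}$, let $F^\vartheta$ put mass $p_k(1\pm e_k\vartheta_k)/2$ on the point $(k,\pm)$, and let $T(F^\vartheta)=\sum w_k\vartheta_k$. The pair with $\vartheta_k=\pm1$ and all other coordinates zero has $d^2=p_ke_k^2/(1-e_k^2)=1/n_k$. Hence $\beta(n_k^{-1/2})\ge2w_k$.

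Take $n=n_k$. Let $U_j$ be the count at $(j,+)$ minus the count at $(j,-)$, divided by $np_je_j$. It is unbiased for $\vartheta_j$, with variance at most $2n_j/n_k$. By Lindeberg's theorem, $U_k-\vartheta_k$ tends in law to $Z$ as $k\to\infty$, uniformly in $\vartheta$. By (2.1), the estimator $\sum_{j<k}w_jU_j+w_k\tanh U_k$ has root mean squared error at most
$$\sum_{j<k}w_j\sqrt{2n_j/n_k}+w_k(\sqrt\kappa+o(1))+\sum_{j>k}w_j=w_k(\sqrt\kappa+o(1)).$$
Together with Theorem 2.3, this gives
$$\liminf_{n\to\infty}R(n)/\beta(n^{-1/2})^2=\kappa/4.$$

### 6.2. The Gaussian Factor 1.25 Fails

Let $X$ take the values $\pm1$ with probabilities $p(1\pm t)/2$, and the value $0$ otherwise. Take $p=4/n$ and $T=t\in[-1,1]$.

For an affine estimator put $y=p(g(1)-g(-1))/2$ and $v=(1-p)/4$. The biases at $t=\pm1$ differ by $2(y-1)$. The variances there are $p(1-p)(g(\pm1)-g(0))^2/n$, whose average is at least $vy^2$. Therefore
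$$R_A(n)\ge\min_y\,[(1-y)^2+vy^2]=\frac v{1+v}\to\frac15.$$

Now let $N=\sum|X_i|$. Given $N$, the estimator $\sum X_i/(N+3/2)$ has risk
$$(1-t^2)\,\frac N{(N+3/2)^2}+t^2\,\frac{9/4}{(N+3/2)^2}.$$
The law of $N$ tends to the Poisson law with mean $4$. Summing the Poisson series, the expectations of the two fractions tend to $0.130\ldots$ and $0.123\ldots$. Hence $\liminf R_A(n)/R(n)>3/2$.

So the supremum of $R_A(n)/R(n)$, over all $n$ and all linear functionals on dominated convex classes, exceeds $3/2$ and is at most $1/\kappa$. We do not know its exact value.

## 7. Proofs

### Proof of Lemma 3.2

For $x,y\ge0$ let
$$\phi(x,y)=\sup\{\Delta:\ nI(-1)\le x,\ nI(1)\le y\}.$$
The function $\phi$ is nondecreasing in each argument. It is nonnegative, since we may take $F_-=F_+$. The map $(u,f)\mapsto u^2/f$ is jointly convex, so $I(\pm1)$ are convex functions of the pair, while $\Delta$ is affine. Hence $\phi$ is concave.

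At the interior point $(1,1)$ we have $\phi=r<\infty$. So $\phi$ is finite everywhere and has a supergradient $(\lambda_-,\lambda_+)$ at $(1,1)$. By monotonicity, $\lambda_\pm\ge0$. With $s=r-\lambda_--\lambda_+$,
$$\phi(x,y)\le s+\lambda_-x+\lambda_+y\qquad\text{for all }x,y\ge0.$$
Taking $x=y=0$ shows that $s\ge0$. Taking $x=nI(-1)$ and $y=nI(1)$ gives the lemma. $\square$

### Proof of Lemma 4.2

Let $Y_n=\sqrt n\,(2\bar X-1)$. By Lindeberg's theorem, $Y_n-t$ tends in law to $Z$ along every sequence of parameters $t\in[-K,K]$. The convergence in the bounded Lipschitz metric is therefore uniform in $t$.

Let $J$ have midpoint $t_0$, and put $\bar\tau=\max(1,\tau)$. With $Z'$ an independent standard normal variable, consider the randomized estimator
$$t_0+\bar\tau\tanh\Big(\frac{Y_n-t_0}{\bar\tau}+\sqrt{1-\bar\tau^{-2}}\;Z'\Big).$$
For $t\in J$ put $x=(t-t_0)/\bar\tau$, so that $|x|\le1$. The loss, divided by $\bar\tau^2$, is
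$$\Big[\tanh\Big(x+\frac{Y_n-t}{\bar\tau}+\sqrt{1-\bar\tau^{-2}}\;Z'\Big)-x\Big]^2.$$
As a function of $Y_n-t$, this is bounded by $4$ and has Lipschitz constant at most $4$. Its expectation is therefore $E(\tanh(x+Z)-x)^2+o(1)$, uniformly in $J$ and $t$. By (2.1) this is at most $\kappa+o(1)$. Averaging the estimator over $Z'$ removes the randomization without increasing the risk. $\square$

### Proof of Theorem 5.3

As $T$ is bounded, $b_n<\infty$. As $T$ is not constant, (5.1) with $k\epsilon=\sqrt2$ gives $b_n>0$.

For the lower bound, choose a pair with $H\le n^{-1/2}$ whose values of $T$ differ by at least $8b_n/9$. The densities $p,q$ of the sample satisfy
$$\int\min(p,q)\ge\frac12\Big(\int\sqrt{pq}\Big)^2\ge\frac12\Big(1-\frac1{2n}\Big)^{2n}\ge\frac18.$$
So any estimator, under one of the two distributions, errs by at least $4b_n/9$ with probability at least $1/16$. Since $l(b_n)\le a^2\,l(4b_n/9)$, the lower bound follows.

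For the upper bound, let $T_n^*$ be the estimator of (3.2) with $\gamma=1/2$. Its absolute bias and its standard deviation are each at most $b_n$, and $|g-Fg|\le4nb_n$. The variables
$$\xi_i=\frac{g(X_i)-Fg}{4nb_n}$$
are independent and centered, with $|\xi_i|\le1$ and $\sum E\xi_i^2\le1/16$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $E\exp(\pm\sum\xi_i)\le e^{1/16}$. Therefore, for every $F\in\mathbf F$,
$$E_F\exp\Big(\frac{|T_n^*-T(F)|}{4b_n}\Big)\le2e^{1/4+1/16}<3. \tag{7.1}$$

Put $m=\log a/\log(3/2)$. Iterating the defining inequality of a well-behaved loss gives
$$l(xb_n)\le a\max(1,x)^m\,l(b_n)\qquad\text{for }x\ge0.$$
By (7.1), the upper bound holds with
$$C(a)=3a\,\sup_{x\ge0}\ \max(1,x)^m\,e^{-x/4}.\qquad\square$$
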